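# The Price of Power When Personalization Can Weaken the Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile health trial that uses a bandit must help its users and also detect a treatment effect. Yao et al. (2021) pursue both goals by clipping action probabilities, and they measure regret against a clipped oracle. Their model lets the features that determine the effect depend on past actions. We show that in this generality the clipped oracle is out of reach, and we find the exact loss.

Suppose the test needs a fraction $\rho$ of the information in a balanced trial. The clipped oracle keeps a fraction $\sqrt{1-\rho}$ of the benefit of personalization. An algorithm that guarantees power and treats users separately can keep only $1-\rho$, even when the true environment is i.i.d. In the limit of small error rates, an algorithm that coordinates users can keep only $a(1+\log(1/a))$, where $a\sqrt{1+2\log(1/a)}=1-\rho$. Both bounds hold for every test, and black-box wrappers attain them.

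## 1 Introduction

Mobile health interventions are often evaluated in micro-randomized trials, where each user is randomized many times. The number of users comes from a power calculation. This calculation needs the size of the treatment effect under a fixed randomization probability, which is usually taken from an earlier study.

A contextual bandit changes how the trial is randomized. Yao et al. (2021) compute an interval $[\pi_{\min},\pi_{\max}]$ from the power calculation and give wrappers that keep a bandit's probabilities inside it. They state two guarantees. Power holds in a general model, in which actions may change the user's future state. Regret against a clipped oracle stays small in the narrower model assumed by the bandit.

But personalization can change the quantity on which the power calculation rests. A user who receives well-timed prompts may form a habit, after which prompts matter less. A trial with fixed probabilities need not reveal this, and later randomization cannot undo it.

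In this work, we determine what it costs to guard against this possibility. We measure an algorithm by its *gain* in an i.i.d. environment, scaled so that fair coin flips score 0 and the unconstrained oracle scores 1. For $\kappa\in(0,1]$, define
$$\Gamma(\kappa)=a\Big(1+\log\frac1a\Big),\qquad\text{where } a\in(0,1]\text{ solves } a\sqrt{1+2\log\frac1a}=\kappa .\tag{1}$$
Then $\kappa<\Gamma(\kappa)<\sqrt\kappa$ for $\kappa<1$. With $\rho=4\pi_{\min}\pi_{\max}$, the asymptotic gains are as follows.

| Design | Gain | Power guaranteed |
|---|---|---|
| Clipped oracle | $\sqrt{1-\rho}$ | No |
| Best coordinated design (vanishing error rates) | $\Gamma(1-\rho)$ | Yes |
| Best design that treats users separately | $1-\rho$ | Yes |

Each gap is a regret linear in the study length. We also solve the problem when the squared effect cannot fall below a known fraction $\lambda$ of its planned size. The clipped oracle is then within reach exactly when $\lambda\ge\rho$.

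**Generalizable Insights for Machine Learning in Healthcare.** When treatment has lasting consequences, it matters who is randomized as well as how often. The optimal design holds some users at probability $1/2$ and releases them to the bandit as information accumulates. Its release rule reads only features and action probabilities.

**Structure.** Section 3 gives the model. Section 4 treats power, and Section 5 gives the regret lower bounds and the matching wrappers. Section 6 evaluates the formulas. Full proofs are in Appendix A.

## 2 Related Work

Liao et al. (2016) and Boruvka et al. (2018) developed sample size formulas and centered test statistics for micro-randomized trials. It is understood in this literature that marginal quantities can depend on the randomization policy. We find the regret that this dependence forces.

The closest work is Yao et al. (2021), who also ask whether adaptive clipping can improve regret. Li et al. (2025) extend clipping to a parametric model of habituation and recovery with known dynamics. We allow arbitrary unknown dynamics, and our lower bounds cover designs that do not clip.

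Other works prove trade-offs between regret and inference. Simchi-Levi and Wang (2023) treat estimation error, Ma et al. (2026) treat confidence intervals, and Sahu and Wells (2026) treat drifting effects. Qin and Russo (2024) give an exact frontier between regret and experiment length. In these models, exploiting now does not reduce the information available later. In ours it can, and this changes the frontier.

Our methods borrow several ideas. Checking a budget before leaving a safe policy comes from conservative bandits (Wu et al., 2016). Planning against a collapse that may come at any time resembles threat-based trading (El-Yaniv et al., 2001). Monitoring accrued information is standard in clinical trials (Mehta and Tsiatis, 2001). Hiding overridden steps from the bandit adapts the data dropping of Yao et al. We also use the influence function of Catoni (2012) and a change of measure in the style of Lai and Robbins (1985).

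## 3 Technical Preliminaries: Notation, Model, and Objectives

**Basic Notation.** There are $N$ users, treated in parallel for $T$ steps. At step $t$, user $n$ has context $C_{nt}$, receives action $A_{nt}\in\{0,1\}$ and produces reward $R_{nt}$. The history $H_{nt}$ contains that user's past and $C_{nt}$. An *environment* gives the law of each context and reward given the user's own earlier data. All users share the environment, and their draws are independent.

A *design* is any non-anticipating randomized rule for choosing actions. We write $\pi_{nt}$ for its conditional probability of $A_{nt}=1$. A design is *separate* if it applies one rule to each user's own history, with independent randomness across users. This is the class considered by Yao et al. A general design may use everyone's data, and we call it *coordinated*. The *balanced* design has $\pi_{nt}=1/2$ throughout.

**Preliminaries: Environments.** The designer specifies features $Z_{nt}=Z_t(H_{nt})$, a target parameter $\delta_0$, an effect scale $\eta\in(0,1)$, and a working model $b_t(H_{nt})$ for the reward. Put
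$$\tau_{nt}=Z_{nt}^\intercal\delta_0,\qquad x_{nt}=\tau_{nt}^2/\eta^2,\qquad \tilde R_{nt}=R_{nt}-b_t(H_{nt}).$$
Fix constants $\lambda\in[0,1)$ and $\Lambda\ge2$, and let $\gamma=1-\lambda$. The class $\mathcal M$ consists of the environments that satisfy the following.

- **(A1)** $\mathbb E[R_{nt}\mid H_{nt},A_{nt}=1]-\mathbb E[R_{nt}\mid H_{nt},A_{nt}=0]=Z_{nt}^\intercal\delta$. Here $\delta=0$ under the null and $\delta=\pm\delta_0$ under the alternative.
- **(A2)** $\lambda\le x_{nt}\le\Lambda$.
- **(A3)** Under the balanced design, $\mathbb E\sum_t x_{nt}\ge T-1$.
- **(A4)** $1-\Lambda\eta^2\le\mathbb E[\tilde R_{nt}^2\mid H_{nt},A_{nt}]\le1$ and $\mathbb E[|\tilde R_{nt}|^3\mid H_{nt},A_{nt}]\le\Lambda$.

Condition (A1) is the effect model of Yao et al., whose setting corresponds to $\lambda=0$. Condition (A3) is the input to the power calculation: $\eta$ is essentially the planned root mean square effect. Condition (A4) says that the noise has about unit variance and allows the working model an error comparable to the effect.

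**Preliminaries: Hypothesis Testing.** The planned non-centrality parameter of the balanced trial is asymptotically $J=NT\eta^2/4$. We let $N,T\to\infty$ and $\eta\to0$, and fix $\rho\in(0,1)$. We consider two regimes. In each, a sequence of designs is *power-preserving* if some test meets the stated requirements uniformly over $\mathcal M$.

- **Fixed error rates (F).** Fix $0<\alpha<1-\beta<1$. Let $c_\beta$ be the non-centrality at which the level-$\alpha$ $\chi^2_1$ test has power $1-\beta$, and assume $c_\beta/J\to\rho$. We require Type 1 error at most $\alpha+o(1)$ and power at least $1-\beta-o(1)$.
- **Vanishing error rates (V).** Assume $\alpha\to0$ and $2\log(1/\alpha)/J\to\rho$. We require Type 1 error at most $\alpha$ and power tending to 1.

For a scalar feature, the formula of Yao et al. (Theorem 2) gives, in the limit,
$$\pi_{\min}=\frac{1-\sqrt{1-\rho}}2,\qquad \pi_{\max}=1-\pi_{\min}.$$
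This also applies in regime V, since $c_\beta\sim2\log(1/\alpha)$ when $\beta$ is fixed or vanishes slowly.

**Preliminaries: Regret.** An environment is *stationary* if contexts are i.i.d., $Z_{nt}$ is a fixed function of $C_{nt}$, and the reward law depends only on $(C_{nt},A_{nt})$. In a stationary environment with $\delta=\delta_0$, define
$$\mathrm{gain}=\frac{\mathbb E\sum_{n,t}(2A_{nt}-1)\tau_{nt}}{NT\,\mathbb E|\tau|}.$$
The clipped oracle plays the better action with probability $\pi_{\max}$, so its gain is $\sqrt{1-\rho}$. The regret per user against it is
$$\mathrm{reg}_c=\tfrac12T\,\mathbb E|\tau|\,\big(\sqrt{1-\rho}-\mathrm{gain}\big).\tag{2}$$

## 4 Power When Features Depend on Actions

All our lower bounds use one family of environments. Take $Z_{nt}=C_{nt}\in\mathbb R$, $\delta_0=\eta$ and $b=0$. Let
$$Y_{nt}=(2A_{nt}-1)C_{nt},\qquad S_{nt}=\sum_{j\le t}Y_{nj},\qquad h=\big\lceil\sqrt{2T\log T}\big\rceil .$$
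The score $S_{nt}$ rises with each well-timed action and falls with each badly timed one. Let $\theta_n$ be the first $t$ with $S_{nt}\ge h$, or $T$ if there is none. We think of $\theta_n$ as the time when a habit forms.

**Fading Environments.** For $t^\circ\in\{0,\dots,T\}$, define $\mathcal E(t^\circ)$ as follows. While $t\le\max(t^\circ,\theta_n)$, the context $C_{nt}$ is a fresh fair sign. Afterwards it is $\sqrt\lambda$ times a fresh fair sign. The reward is
$$R_{nt}=\tfrac\eta2Y_{nt}+e_{nt},\qquad e_{nt}\overset{\text{iid}}\sim\mathcal N(0,\sigma_0^2),\qquad\sigma_0^2=1-\eta^2 .$$
So the effect fades once the habit has formed and step $t^\circ$ has passed. Each $\mathcal E(t^\circ)$ is a Markov decision process in $\mathcal M$, and $\mathcal E(T)$ is stationary. In each, all fixed randomization probabilities give the same value of $\mathbb E\sum_tZ_{nt}^2$, which is at least $T-1$ (Appendix A.1).

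We first show that clipping can lose all power.

**Theorem 1.** *Let $\lambda=0$ and $\pi_{\min}<1/2$. Consider the design that uses $\pi_{\max}$ when $C_{nt}>0$ and $\pi_{\min}$ otherwise. Every test with level $\alpha$ on $\mathcal M$ has power in $\mathcal E(0)$ at most*
$$\alpha+\frac1{2\sigma_0}\sqrt{\frac{Jh}{T(1-2\pi_{\min})}} .$$
*In regime F this tends to $\alpha$.*

*Proof (Sketch).* Each user forms a habit after about $h/(1-2\pi_{\min})$ steps and supplies no information afterwards. See Appendix A.2. ∎

This design is the clipped oracle itself. So Theorem 3 of Yao et al. fails for action-dependent features when $\mathbb E\sum_tZ_{nt}Z_{nt}^\intercal$ is computed under fixed randomization. Its proof varies $\pi_{nt}$ while holding the law of $Z_{nt}$ fixed. That step is valid when the features do not depend on actions, as in their experiments.

Power does hold if the design secures enough *realized information*,
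$$I=\frac1{NT}\sum_nL_n(T),\qquad L_n(t)=\sum_{j\le t}4\pi_{nj}(1-\pi_{nj})\,x_{nj}.$$

**Theorem 2.** *Suppose the actions at each step are drawn independently with the recorded probabilities $\pi_{nt}$. If $P(I\ge r)\to1$ uniformly over $\mathcal M$ for some $r>\rho$, then the design is power-preserving in both regimes.*

*Proof (Sketch).* The sum of the terms $(A_{nt}-\pi_{nt})\tau_{nt}\tilde R_{nt}$ has drift $0$ under the null and $\pm JI$ under the alternative. Its conditional variance is at most $JI$. See Appendix A.3. ∎

## 5 Regret of Power-Preserving Designs

### 5.1 Lower Bounds for All Algorithms and Tests

The next two theorems apply even to designs that are told $\delta_0$ and tuned for $\mathcal E(T)$. The losses are therefore not costs of learning the best action.

**Theorem 3.** *Let $\lambda<\rho$. In either regime, every power-preserving separate design satisfies, in $\mathcal E(T)$,*
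$$\limsup\ \mathrm{gain}\le\frac{1-\rho}{\sqrt{1-\lambda}} .$$
*For $\lambda=0$, this says $\mathrm{reg}_c\ge\big(\pi_{\min}(1-2\pi_{\min})-o(1)\big)\,\eta T$.*

*Proof (Sketch).* A user gains almost nothing before $\theta_n$. A separate design cannot tell $\mathcal E(T)$ from $\mathcal E(0)$ until then, and power in $\mathcal E(0)$ forces $\theta_n$ to be late on average. See Appendix A.5. ∎

A coordinated design can do better. It can personalize for some users, observe that their effect has not faded, and continue with others. Our main result gives the exact value of this ability.

**Theorem 4.** *Let $\lambda<\rho$. In regime V, every power-preserving design satisfies, in $\mathcal E(T)$,*
$$\limsup\ \mathrm{gain}\le\sqrt{1-\lambda}\;\Gamma\!\left(\frac{1-\rho}{1-\lambda}\right)<\sqrt{1-\rho}.$$

*Proof (Sketch).* At time $sT$, let $u(s)$ be the fraction of users with a habit, and let $g(s)$ be their average value of $Y$. The gain is essentially $\int_0^1ug$. Personalization uses up information at rate $ug^2$. If fading starts at time $sT$, a further $\gamma u(s)(1-s)$ is lost. Power therefore requires
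$$\int_0^sug^2+\gamma\,u(s)(1-s)\le1-\rho\qquad\text{for every }s.\tag{3}$$
The largest gain compatible with (3) is the stated value. See Appendix A.6. ∎

### 5.2 Matching Wrapper Algorithms

Each user has a copy of a bandit algorithm $\mathcal A$. Both wrappers use the following operation.

**A Step of Strength $g\in[0,1]$.** Ask $\mathcal A$ for an action $\hat A$. With probability $g$, play $\hat A$ and give $\mathcal A$ the result. Otherwise play a fair coin flip and restore $\mathcal A$ to its state before the query. Record $\pi_{nt}=\frac12+g(\hat A-\frac12)$, so that $4\pi_{nt}(1-\pi_{nt})=1-g^2$.

The wrappers take a target $r\ge\lambda$ and a margin $\epsilon>0$ with $r+\epsilon<1$. Put $\kappa=(1-r-\epsilon)/\gamma\in(0,1)$.

**Meta-Algorithm: Hold-Out (Separate).**

1. Select each user independently with probability $\kappa$. Unselected users always take strength 0.
2. At step $t$, a selected user takes strength $\sqrt\gamma$ if $L_n(t-1)+\lambda(T-t)\ge(\lambda-\epsilon)T$, and strength 0 otherwise.

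For $\lambda=0$, selected users simply follow $\mathcal A$.

The second wrapper follows a schedule that makes a constraint of the form (3) tight at all times. With $a$ obtained from $\kappa$ by (1), define for $s\in[0,1]$
$$w(s)=1+2\log\max\Big(1,\frac{1-s}a\Big),\qquad u(s)=\sqrt{w(s)}\;e^{(1-w(s))/2},\qquad g(s)=\sqrt{\frac{\gamma}{w(s)}} .$$
Let $m_t=\lfloor Nu((t-1)/T)\rfloor$ and $g_t=g((t-1)/T)$.

**Meta-Algorithm: Gradual Release (Coordinated).**

1. Before step $t$, check whether
$$\sum_{n\le m_t}\big[L_n(t-1)+\lambda(T-t)\big]+(N-m_t)\,T\ \ge\ rNT.\tag{4}$$
2. If so, users $1,\dots,m_t$ take strength $g_t$ and the rest take strength 0.
3. If not, all users take strength 0.

In (4), a user who has always been balanced is credited with the planned information $T$. A released user is credited only with information that is already collected or certain.

**Theorem 5.** *Let $T\ge4/\epsilon$. Both wrappers have the following properties.*

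1. *For every $\mathcal A$, every environment in $\mathcal M$ and every $\xi>0$,*
$$P\big(I<r-1/T-\xi\big)\le e^{-2N\xi^2/\Lambda^2}.$$
2. *In every stationary environment in $\mathcal M$ where $\mathcal A$ alone has expected regret at most $\mathcal R(T)$,*
$$\mathrm{gain}\ge G-\frac1N-\frac1T-e^{-T\epsilon^2/(2\Lambda^2)}-\frac{2\mathcal R(T)}{T\,\mathbb E|\tau|}.$$
*Here $G=\sqrt\gamma\,\kappa$ for Hold-Out and $G=\sqrt\gamma\,\Gamma(\kappa)$ for Gradual Release.*

*Proof (Sketch).* The last successful check certifies the information, up to sampling error among the balanced users. In a stationary environment, checks rarely fail. See Appendix A.7. ∎

**Corollary 6.** *Suppose $\mathcal R(T)=o(T\,\mathbb E|\tau|)$. If $\lambda<\rho$, power-preserving wrappers come arbitrarily close to the values in Theorems 3 and 4 in every stationary environment. If $\lambda\ge\rho$, they come arbitrarily close to $\sqrt{1-\rho}$.*

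*Proof.* For $r>\rho$, Theorems 2 and 5 give power. If $\lambda<\rho$, let $r\downarrow\rho$ and $\epsilon\downarrow0$. If $\lambda\ge\rho$, condition (A2) also holds with any $\lambda'<\rho$. Run the wrappers with $\lambda'$ and let $\lambda'\uparrow\rho$. ∎

Since $\mathbb E|\tau|$ has order $\eta$, an algorithm with $O(\sqrt T)$ regret meets the hypothesis when $\eta\sqrt T\to\infty$, which regime V allows. In regime F we have $\eta^2T=O(1/N)$. One user's data then cannot reveal the better action, so the hypothesis requires prior knowledge. The power guarantee needs neither condition.

## 6 Numerical Values

The table evaluates the asymptotic gains from the formulas above. We ran no simulations. The value $\rho=0.736$ corresponds to the floor $\pi_{\min}=0.243$ that Yao et al. use for their HeartSteps simulator.

| $\rho$ | $\lambda$ | Clipped oracle | Coordinated | Separate |
|---|---|---|---|---|
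| 0.1 | 0 | 0.95 | 0.94 | 0.90 |
| 0.5 | 0 | 0.71 | 0.61 | 0.50 |
| 0.736 | 0 | 0.51 | 0.36 | 0.26 |
| 0.736 | 0.5 | 0.51 | 0.45 | 0.37 |
| 0.9 | 0 | 0.32 | 0.16 | 0.10 |

**Mild fading already matters.** At $\rho=0.736$, the clipped oracle is out of reach if the effect can fall below $\sqrt\rho\approx86\%$ of its planned size.

**Coordination recovers most of the loss in a large trial.** For $\lambda=0$ and $\rho\to0$, the shortfall from the clipped oracle is asymptotic to $\rho/2$ for separate designs and to $\rho^{3/2}/3$ for coordinated ones.

**Coordination helps by an unbounded factor in a barely powered trial.** For $\lambda=0$ and $\rho\to1$, the ratio of coordinated to separate gain is asymptotic to $\sqrt{\frac12\log\frac1{1-\rho}}$.

## 7 Directions for Extensions

**Keeping a Probability Floor.** Secondary analyses may require $\pi_{nt}\in[p_0,1-p_0]$. Capping every strength at $1-2p_0$ ensures this. The proof of Theorem 5 still applies, and the bound on the gain falls by at most $2p_0$.

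**Coordination at Fixed Error Rates.** Gradual Release preserves power in regime F, but we prove that it is optimal only in regime V. At fixed error rates, a design can also exploit early stopping on pooled rewards. We leave that frontier open.

**Staggered Enrollment.** Our users enter together. With staggered entry, early users could reveal late fading before others are exposed to it. This may raise the coordinated frontier.

## 8 Discussion & Conclusion

If the features can depend on past actions, a bound on action probabilities does not protect power. We found the exact regret needed to protect it and gave wrappers that attain this regret. The lower bounds use lasting changes in a user's state. A designer who can rule these out, or who knows that $\lambda\ge\rho$, may still aim for the clipped oracle. Our tests take the working model and the direction $\delta_0$ as given. Estimating the former and testing in all directions are natural next steps.

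## Appendix A. Proofs

We use two standard results.

- **Maximal Hoeffding inequality** (Hoeffding, 1963). Let $X_1,\dots,X_m$ be independent, each in an interval of length $l$. Then $P\big(\max_k\sum_{i\le k}(X_i-\mathbb EX_i)\ge y\big)\le e^{-2y^2/(ml^2)}$. The same holds for the lower tail.
- **Martingale central limit theorem** (Hall and Heyde, 1980, Corollary 3.1). In a martingale difference array, suppose the summed conditional variances tend in probability to a constant $c$, and the summed conditional third absolute moments tend in probability to 0. Then the sum tends in law to $\mathcal N(0,c)$.

### A.1 Basic Facts

**The function $\Gamma$.** Put $\ell=\log(1/a)$. The derivative of $a^2(1+2\ell)$ in $a$ is $4a\ell$. Hence (1) defines $a$ as a continuous increasing function of $\kappa$, and $\Gamma(1)=1$. For $\ell>0$,
$$\frac{\Gamma}{\kappa}=\frac{1+\ell}{\sqrt{1+2\ell}}>1,\qquad \frac{d}{d\ell}\log\frac{\Gamma^2}{\kappa}=-\frac{2\ell^2}{(1+\ell)(1+2\ell)}<0 .$$
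Thus $\kappa<\Gamma<\sqrt\kappa$. The asymptotics in Section 6 follow from these identities, using $1-\kappa\sim\ell^2$ as $\ell\to0$ and $\log(1/\kappa)\sim\ell$ as $\ell\to\infty$.

**The fading environments.** Give the contexts the dynamics of $\mathcal E(t^\circ)$, and let $R_{nt}=\mu_t(H_{nt},A_{nt})+e_{nt}$ for any $\mu$ with $|\mu|\le\eta$. We check (A2)–(A4).

Condition (A2) is immediate. The reward is conditionally Gaussian with second moment in $[1-\eta^2,1]$, so its fourth moment is at most 3. By Cauchy–Schwarz, its third absolute moment is at most $\sqrt3$. This gives (A4).

Under any fixed randomization probability, $S_{nt}$ is a simple random walk up to $\theta_n$. So the law of $\theta_n$, and hence of $\sum_tx_{nt}$, does not depend on that probability. Hoeffding's inequality gives $P(\theta_n<T)\le e^{-h^2/(2T)}\le1/T$. This gives (A3).

### A.2 Proof of Theorem 1

Up to $\theta_n$, the $Y_{nt}$ are i.i.d. signs with mean $1-2\pi_{\min}$. Since $S_{n\theta_n}\le h$, Wald's identity gives $\mathbb E\theta_n\le h/(1-2\pi_{\min})$. After $\theta_n$ we have $Y_{nt}=0$.

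Compare $\mathcal E(0)$ with the null that has the same context dynamics and $R_{nt}=e_{nt}$. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is
$$\frac{N\eta^2\,\mathbb E\theta_n}{8\sigma_0^2}\le\frac{Jh}{2\sigma_0^2T(1-2\pi_{\min})}.$$
Pinsker's inequality completes the proof. ∎

### A.3 Proof of Theorem 2

Order the pairs $(n,t)$ by time and then by user, and index them by $i$. Let $\mathbb E_i$ condition on everything before $A_i$ is drawn, including $\pi_i$. Put
$$D_i=(A_i-\pi_i)\tau_i\tilde R_i,\qquad v_i=\pi_i(1-\pi_i)\tau_i^2 .$$
Then $\sum_iv_i=JI$ and $v_i\le\Lambda\eta^2$. If $\delta=\omega\delta_0$ with $\omega\in\{0,\pm1\}$, then (A1), (A2) and (A4) give
$$\mathbb E_iD_i=\omega v_i,\qquad(1-\Lambda\eta^2)v_i\le\mathbb E_iD_i^2\le v_i,\qquad\mathbb E_i|D_i|^3\le\Lambda^{3/2}\eta\,v_i .\tag{5}$$
Let $\nu$ be the first index at which the running sum of the $v_i$ reaches $rJ$, or the last index if there is none. The event $\{i\le\nu\}$ is known before $A_i$ is drawn. Put $V=\sum_{i\le\nu}v_i$. Then $V\le rJ+\Lambda\eta^2$ always, and $V\ge rJ$ with probability tending to 1. We argue along an arbitrary sequence of environments, which gives uniformity.

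*Regime F.* Here $V\to c=rc_\beta/\rho$ in probability, and $c>c_\beta$. By (5), the conditional variances of the $D_i$, $i\le\nu$, sum to $V(1+O(\eta^2))$. Their centered third absolute moments sum to $O(\eta V)$. So $\sum_{i\le\nu}D_i$ tends in law to $\mathcal N(\omega c,c)$. Reject when $|\sum_{i\le\nu}D_i|>z_{1-\alpha/2}\sqrt c$, where $z_{1-\alpha/2}$ is the standard normal quantile. The level tends to $\alpha$, and the limiting power exceeds $1-\beta$.

*Regime V.* Define
$$E_\pm=\prod_{i\le\nu}\big(1\pm D_i+D_i^2/2\big)\,e^{-v_i/2},$$
and reject when $\max(E_+,E_-)\ge2/\alpha$. Under the null, each factor is positive and has conditional mean at most $(1+v_i/2)e^{-v_i/2}\le1$. Markov's inequality gives level $\alpha$.

Let $\phi(y)=\log(1+y+y^2/2)$. Since $1+y+y^2/2\ge1/2$, we have $0\le1-\phi'(y)\le y^2$. Hence $\phi(y)\ge y-|y|^3/3$, and
$$\log E_+\ge\frac V2+\sum_{i\le\nu}(D_i-v_i)-\frac13\sum_{i\le\nu}|D_i|^3 .$$
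If $\omega=1$, then by (5) the first sum is $O_P(\sqrt J)$ and the second is $O_P(\eta J)$. Since $J\to\infty$, we get $\log E_+\ge(r-o_P(1))J/2$. With probability tending to 1, this exceeds $\log(2/\alpha)=(\rho+o(1))J/2$. If $\omega=-1$, use $E_-$ in the same way. ∎

### A.4 Information Is Necessary

A *predictor* is a family of functions $f_{nt}=f_t(H_{nt})\in[-1,1]$. Define
$$W_f=\frac1{NT}\sum_{n,t}(Y_{nt}-f_{nt})^2 .$$

**Lemma 7.** *Take a power-preserving sequence of designs and any deterministic sequences of steps $t^\circ$ and predictors $f$. The following hold in $\mathcal E(t^\circ)$.*

*(a) In regime V, $P(W_f\le\rho-\xi)\to0$ for every $\xi>0$.*

*(b) In either regime, if the designs are separate, then $\liminf\mathbb EW_f\ge\rho$.*

*Proof.* Every environment in this proof has the context dynamics of $\mathcal E(t^\circ)$ and lies in $\mathcal M$ by Appendix A.1. The factors due to contexts and to the design cancel from all likelihood ratios.

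(a) Compare with the null $R_{nt}=\frac\eta2f_{nt}+e_{nt}$. Under $\mathcal E(t^\circ)$, the log-likelihood ratio is
$$\mathcal L=\frac{\eta}{2\sigma_0^2}\sum_{n,t}(Y_{nt}-f_{nt})e_{nt}+\frac{JW_f}{2\sigma_0^2}.$$
The first term is a martingale with variance at most $4J/\sigma_0^2$, so it is $o_P(J)$. Put $y=J(\rho-\xi/2)/2$. Since $\sigma_0\to1$, we have $P(W_f\le\rho-\xi,\ \mathcal L>y)\to0$. Changing measure on the rejection event gives
$$P(\mathcal L\le y)\le P(\text{no rejection})+e^y\alpha .$$
Both terms tend to 0, the second because $\log(1/\alpha)=(\rho+o(1))J/2$.

(b) In regime V this follows from (a), since $W_f\ge0$. In regime F, let $P_0$ be the null $R_{nt}=e_{nt}$. Let $Q_\pm$ be the alternatives $R_{nt}=\pm\frac\eta2(Y_{nt}-f_{nt})+e_{nt}$, which have $\delta=\pm\delta_0$. Then
$$\log\frac{dQ_\pm}{dP_0}=\sum_n\Big(\pm X_n-\frac{q_n}2\Big),$$
where
$$X_n=\frac{\eta}{2\sigma_0^2}\sum_t(Y_{nt}-f_{nt})R_{nt},\qquad q_n=\frac{\eta^2}{4\sigma_0^2}\sum_t(Y_{nt}-f_{nt})^2 .$$
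Under $P_0$, the pairs $(X_n,q_n)$ are i.i.d., with $\mathbb E_0X_n=0$ and $\mathbb E_0X_n^2=\mathbb E_0q_n$. Also $q_n\le T\eta^2/\sigma_0^2=O(1/N)$. The increments of $X_n$ are conditionally centered Gaussians with variance at most $\eta^2/\sigma_0^2$. So $X_n$ is sub-Gaussian with variance proxy $O(1/N)$, and $\mathbb E_0X_n^4=O(N^{-2})$.

Pass to a subsequence along which $\mathbb E_0W_f\to\bar w$, and put $c=\bar w c_\beta/\rho$. Chebyshev's inequality gives $\sum_nq_n\to c$ in probability. Lyapunov's theorem gives $\sum_nX_n\Rightarrow X\sim\mathcal N(0,c)$. Thus the likelihood ratio $U_N$ of $(Q_++Q_-)/2$ to $P_0$ tends in law to $U=e^{-c/2}\cosh X$. Both have mean 1, so for every $k\ge0$,
$$\mathbb E_0(U_N-k)_+=1-\mathbb E_0\min(U_N,k)\to\mathbb E(U-k)_+ .$$
Any test $\varphi$ satisfies $\varphi U_N\le k\varphi+(U_N-k)_+$. Taking expectations and limits,
$$1-\beta\le k\alpha+\mathbb E(U-k)_+ .$$
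Choose $k=e^{-c/2}\cosh(z_{1-\alpha/2}\sqrt c)$. The right side is then the power of the level-$\alpha$ $\chi^2_1$ test at non-centrality $c$; it equals $\alpha$ if $c=0$. This power increases strictly in $c$, so $c\ge c_\beta$ and $\bar w\ge\rho$. Therefore $\liminf\mathbb E_0W_f\ge\rho$.

Finally, for one user, the divergence between $\mathcal E(t^\circ)$ and $P_0$ is at most $T\eta^2/(8\sigma_0^2)\to0$. The quantity $\mathbb EW_f$ is the mean of a single-user variable in $[0,4]$. Pinsker's inequality gives $\mathbb EW_f-\mathbb E_0W_f\to0$. ∎

### A.5 Proof of Theorem 3

In $\mathcal E(T)$, put
$$\bar u=\frac1T\,\mathbb E(T-\theta_n),\qquad\bar y=\frac1T\,\mathbb E\sum_{t>\theta_n}Y_{nt}.$$
Then $|\bar y|\le\bar u$, and $\mathrm{gain}=\mathbb ES_{nT}/T\le h/T+\bar y$.

The environments $\mathcal E(0)$ and $\mathcal E(T)$ agree for user $n$ through step $\theta_n$. Since the design is separate, $\theta_n$ has the same law in both. Lemma 7(b) with $t^\circ=0$ and $f=0$ gives
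$$1-\gamma\bar u\ge\rho-o(1).$$
Next take $t^\circ=T$ and $f_{nt}=(\bar y/\bar u)\mathbf 1\{t>\theta_n\}$, reading $0/0$ as 0. Lemma 7(b) gives
$$1-\bar y^2/\bar u\ge\rho-o(1).$$
Together these yield $\bar y^2\le(1-\rho)^2/\gamma+o(1)$, which proves the bound. The statement about $\mathrm{reg}_c$ follows from (2) and $\sqrt{1-\rho}=1-2\pi_{\min}$. ∎

### A.6 Proof of Theorem 4

We first solve a discrete form of the optimization problem.

**Lemma 8.** *Let $0=s_0<\dots<s_K=1$, with gaps $d_k=s_{k+1}-s_k\le d$. Let $u_k\in[0,1]$, $p_k^2\le1/\gamma$ and $\kappa\in(0,1)$. Suppose that*
$$B_k:=\kappa-\sum_{j<k}d_ju_jp_j^2\ \ge\ u_k(1-s_k)\qquad(0\le k\le K).$$
*Then, with $a$ as in (1),*
$$\sum_{k<K}d_ku_kp_k\le\Gamma(\kappa)+\frac d{a\gamma}.$$

*Proof.* Write $y_k=u_kp_k$ and $\ell=\log(1/a)$. Let $m$ be the largest index with $s_m\le1-a$. Then $1-s_m\le a+d$.

For $k<m$, the arithmetic–geometric mean inequality gives
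$$y_k\le\frac a{2(1-s_k)}+\frac{(1-s_k)y_k^2}{2a}.$$
The hypothesis gives
$$d_k(1-s_k)y_k^2\le B_k(B_k-B_{k+1})=\tfrac12(B_k^2-B_{k+1}^2)+\tfrac12(B_k-B_{k+1})^2 .$$
The differences $B_k-B_{k+1}$ lie in $[0,d/\gamma]$ and sum to at most 1, so their squares sum to at most $d/\gamma$. Also $\sum_{k<m}d_k/(1-s_k)\le\int_0^{1-a}ds/(1-s)=\ell$. Hence
$$\sum_{k<m}d_ky_k\le\frac{a\ell}2+\frac{\kappa^2-B_m^2+d/\gamma}{4a}.$$

For $k\ge m$, we use $y_k\le(1+y_k^2)/2\le(1+u_kp_k^2)/2$. Since $B_K\ge0$,
$$\sum_{m\le k<K}d_ky_k\le\frac{a+d+B_m}2 .$$

Now $\kappa^2/(4a)=a/4+a\ell/2$ and $B_m/2-B_m^2/(4a)\le a/4$. So the two sums total at most
$$a\ell+a+\frac d{4a\gamma}+\frac d2\le\Gamma(\kappa)+\frac d{a\gamma}.\qquad∎$$

We now prove the theorem. Fix $K\ge2$ large enough that $\kappa_K=(1-\rho+1/K)/\gamma<1$. For $T\ge K$, put $t_k=\lfloor kT/K\rfloor$ and $s_k=t_k/T$. The gaps $d_k$ lie in $(0,2/K]$.

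For $k<K$, let $M_k=\{n:\theta_n\le t_k\}$ and $u_k=|M_k|/N$. Set $u_K=0$. Let $\bar Y_k$ be the average of $Y_{nt}$ over $n\in M_k$ and $t_k<t\le t_{k+1}$, or 0 if $M_k$ is empty.

*Step 1: the constraint at one time.* Fix $k\le K$ and work in $\mathcal E(t_k)$. Choose $c_0,\dots,c_{k-1}$ from the multiples of $1/K$ in $[-1,1]$. Set $f_{nt}=c_j$ if $j<k$, $n\in M_j$ and $t_j<t\le t_{j+1}$. Set $f_{nt}=0$ otherwise. This is a predictor, because membership in $M_j$ is determined by the user's own data through $t_j$.

Users in $M_k$ have $Y_{nt}^2=\lambda$ after $t_k$, and $Y_{nt}^2\le1$ always. Expanding the square gives
$$W_f\le1-\gamma u_k(1-s_k)-\sum_{j<k}d_ju_j\bar Y_j^2+\sum_{j<k}d_ju_j(c_j-\bar Y_j)^2 .$$
There are at most $(2K+1)^K$ such predictors, a number that does not grow with $N$ or $T$. By Lemma 7(a), with probability tending to 1 they all have $W_f>\rho-1/K+1/K^2$. For every outcome, one of them makes the last sum at most $1/K^2$. Therefore, with probability tending to 1,
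$$\gamma u_k(1-s_k)+\sum_{j<k}d_ju_j\bar Y_j^2\le1-\rho+\frac1K .\tag{6}$$

*Step 2: transfer to the stationary environment.* The event (6) depends only on data through step $t_k$. Those data have the same law in $\mathcal E(t_k)$ and $\mathcal E(T)$ under every design. So in $\mathcal E(T)$, with probability tending to 1, (6) holds for all $k\le K$ at once.

*Step 3: bounding the gain.* For user $n$, let $k\ge1$ be the first index with $n\in M_k$, or $K$ if there is none. Then $S_{n,t_{k-1}}<h$, so $S_{n,t_k}\le h+2T/K$. Every later step of this user is counted in some $\bar Y_j$. Thus
$$\frac1{NT}\sum_nS_{nT}\le\frac hT+\frac2K+\sum_{k<K}d_ku_k\bar Y_k .$$
The left side is at most 1, and its expectation is the gain. On the event of Step 2, apply Lemma 8 with $p_k=\bar Y_k/\sqrt\gamma$ and $\kappa=\kappa_K$. This gives
$$\limsup\ \mathrm{gain}\le\frac2K+\sqrt\gamma\left(\Gamma(\kappa_K)+\frac2{Ka_K\gamma}\right),$$
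where $a_K$ corresponds to $\kappa_K$ in (1). As $K\to\infty$, $a_K$ stays bounded away from 0, and the right side tends to $\sqrt\gamma\,\Gamma((1-\rho)/\gamma)$. The strict inequality in the theorem follows from $\Gamma(\kappa)<\sqrt\kappa$. ∎

### A.7 Proof of Theorem 5

**The schedule.** For $s\le1-a$ we have $u(s)=a\sqrt{w(s)}/(1-s)$. For $s\ge1-a$ we have $u=1$ and $g=\sqrt\gamma$. Both $u$ and $g$ lie in $[0,1]$ and are nondecreasing, because $w$ is nonincreasing and $\sqrt w\,e^{(1-w)/2}$ decreases for $w\ge1$. In particular, $m_t$ is nondecreasing. Moreover,
$$\gamma u(s)(1-s)+\int_0^sug^2=1-r-\epsilon,\qquad\int_0^1ug=\sqrt\gamma\,\Gamma(\kappa).\tag{7}$$
The first identity holds at $s=0$, where $u=\kappa$. For $s<1-a$, the two terms have derivatives $\mp\gamma a/((1-s)\sqrt w)$. For $s>1-a$, they have derivatives $\mp\gamma$. So their sum is constant. The second identity follows from $ug=\sqrt\gamma\min(1,a/(1-s))$.

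**Information under Gradual Release.** Draw in advance an independent, complete balanced trajectory for each user, and let $X_n$ be its value of $\sum_tx_{nt}$. The user follows this trajectory until first given a positive strength, and uses fresh randomness from then on. Strengths depend only on the past, so this construction has the correct law. The $X_n$ are i.i.d. in $[0,\Lambda T]$, with mean at least $T-1$ by (A3).

Let $t^*$ be the last step at which (4) holds, and put $m=m_{t^*}$. If there is no such step, put $m=0$. Users $n>m$ are balanced throughout, so $L_n(T)=X_n$. Users $n\le m$ are balanced after $t^*$, so (A2) gives $L_n(T)\ge L_n(t^*-1)+\lambda(T-t^*)$. By (4), or by $r<1$ when there is no such step,
$$NT\,I\ge rNT+\sum_{n>m}(X_n-T).$$
Apply the maximal Hoeffding inequality to $X_N,X_{N-1},\dots,X_1$. Except with probability $e^{-2N\xi^2/\Lambda^2}$, the last sum is at least $-N-\xi NT$ for all $m$ simultaneously. This proves part 1.

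**Information under Hold-Out.** Looking at a selected user's last successful check shows that $L_n(T)\ge(\lambda-\epsilon)T$. If no check succeeds, the same bound follows from (A2). Hence
$$\frac{\mathbb EL_n(T)}T\ge(1-\kappa)\Big(1-\frac1T\Big)+\kappa(\lambda-\epsilon)\ge r-\frac1T .$$
The $L_n(T)$ are i.i.d. in $[0,\Lambda T]$, so Hoeffding's inequality proves part 1.

**Checks rarely fail in a stationary environment.** Here the $x_{nt}$ are i.i.d., are unaffected by actions, and have mean at least $1-1/T$.

Under Gradual Release, $4\pi_{nj}(1-\pi_{nj})\ge1-g_j^2\mathbf 1\{n\le m_j\}$ whatever the earlier checks did. Substituting these deterministic weights bounds the left side of (4) from below. With $s=(t-1)/T$, the mean of this lower bound is at least
$$NT-\gamma m_t(T-t+1)-\sum_{j<t}m_jg_j^2-2N\ \ge\ NT\Big(1-\gamma u(s)(1-s)-\int_0^sug^2\Big)-2N .$$
Here we used that $ug^2$ is nondecreasing. By (7) and $T\ge4/\epsilon$, the mean is at least $NT(r+\epsilon/2)$. The random part is a sum of at most $NT$ independent terms in $[0,\Lambda]$. So each check fails with probability at most $e^{-NT\epsilon^2/(2\Lambda^2)}$.

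Under Hold-Out, $4\pi_{nj}(1-\pi_{nj})\ge\lambda$. The checked quantity is therefore at least $\lambda\sum_{j<t}x_{nj}+\lambda(T-t)$, which has mean at least $\lambda T-2\ge(\lambda-\epsilon/2)T$. So each check fails with probability at most $e^{-T\epsilon^2/(2\Lambda^2)}$.

**Gain.** Let $F_{nt}$ indicate that the wrapper follows $\mathcal A$ and passes it the result. This indicator is determined by the past and a fresh coin. It is therefore independent of the current context, the reward noise and the fresh randomness of $\mathcal A$.

It follows that the steps seen by each copy of $\mathcal A$ form an initial segment of an ordinary run in the same environment. Extend that run to $T$ steps with fictitious draws. Regret at each step is nonnegative, so the expected regret on the followed steps is at most $\mathcal R(T)$.

On a followed step, $(2A_{nt}-1)\tau_{nt}$ equals $|\tau_{nt}|$ minus twice the regret at that step. On any other step it has mean zero. Thus
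$$\mathrm{gain}\ge\frac1{NT}\sum_{n,t}P(F_{nt}=1)-\frac{2\mathcal R(T)}{T\,\mathbb E|\tau|}.$$

If no check ever failed, the first term would be $\kappa\sqrt\gamma$ for Hold-Out. For Gradual Release it would be
$$\frac1{NT}\sum_tm_tg_t\ge\int_0^1ug-\frac1T-\frac1N=\sqrt\gamma\,\Gamma(\kappa)-\frac1T-\frac1N,$$
since $ug$ is monotone with values in $[0,1]$. Failed checks lower either quantity by at most $e^{-T\epsilon^2/(2\Lambda^2)}$. This proves part 2. ∎
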